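# Learning Mixtures of Arbitrary Gaussians with Maximum-a-posteriori Oracle: The Exponent of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the learning of a mixture of $k$ Gaussians in $\mathbb R^d$ with arbitrary unknown covariances, when an oracle reports the most likely component of each sample. Call a component *hidden* if the oracle names it with probability less than $\alpha$. We show that any mixture with at most $h$ hidden components can be properly learned to total variation error $\varepsilon$ from $F\cdot\tilde O(d^{\max\{2,h+1\}})$ labeled samples in time $F\cdot d^{O(h+1)}$. No separation or conditioning assumption is needed. The factor $F$ depends only on $k,\alpha,\varepsilon$, and we do not bound it explicitly. The exponent $\max\{2,h+1\}$ is optimal, unconditionally for $h\le1$ and among efficient statistical query algorithms for larger $h$. If the weights and the pairwise distances between components are bounded below, we also recover the parameters, with a number of oracle calls independent of the accuracy.

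## 1 Introduction

Mahalanabis [Mahalanabis 11] asked how much it helps a learner of mixtures to be told which component is the most probable source of a sample. He gave an algorithm that uses this maximum-a-posteriori oracle to learn spherical Gaussians whose means are about $\sqrt{\ln(dk/\varepsilon)}$ standard deviations apart, and he left arbitrary Gaussians open.

For spherical Gaussians, unsupervised algorithms have since largely caught up. Separation $\Omega(\sqrt{\ln k})$ suffices for polynomial sample complexity [Regev 17]. With identity covariances, slightly more suffices for polynomial time [Liu 22], and density estimation takes polynomial time without any separation [Tuan 26].

Arbitrary covariances are harder. The algorithms of [Moitra 10, Bakshi 22, Chen 26] take time $d^{g}$ with $g$ growing with $k$. Statistical query algorithms need $d^{\Omega(k)}$ resources even for almost disjoint components [Diakonikolas 17], and there is lattice-based evidence of hardness as well [Bruna 21].

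We determine how much of this cost the oracle removes: it removes from the exponent exactly the components that it names. A component that is named with probability at least $\alpha$ contributes nothing to the exponent, however much it overlaps the others and however often the oracle's guess is wrong. Each remaining component can contribute one.

The difficulty is that the points carrying a given label form a truncated mixture of all $k$ components. The decision boundaries do not determine the likelihood ratios either. Our main observation is that, along directions in which the labels do not change, all the named components behave like a single Gaussian (Lemma 12). Along those directions there are effectively only $h+1$ components, so moments of degree $2h+2$ suffice.

We use several earlier ideas.

- Using labels for a first estimate and unlabeled samples afterwards follows [Mahalanabis 11]. Our local iteration is in the spirit of [Regev 17].
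- Growing a subspace from conditional moments comes from work on multi-index models [Diakonikolas 25].
- Splitting quadratics by the size of their eigenvalues is used in [De 14]. The calculation in Lemma 14 is an instance of asymptotic independence in Wiener chaos [Nourdin 14].
- Dimension-free identifiability of mixtures is known [Liu 21, Bakshi 22]. We prove the linearized form that we need, which in fixed dimension is first-order identifiability [Ho 16].
- The lower bound puts a new one-dimensional mixture into the framework of [Diakonikolas 17, Feldman 17].

Section 2 gives the model and the results. Section 3 contains the algorithm and the proofs, and Section 4 lists open questions.

## 2 Summary of Contributions

### 2.1 Learning with Maximum-a-posteriori Oracle

Let $\mu=\sum_{i=1}^k w_iN_i$, where $N_i=N(u_i,\Sigma_i)$ is a nonsingular Gaussian on $\mathbb R^d$. We use the same symbol for a measure and its density. As in [Mahalanabis 11], the learner knows $k$, draws independent samples from $\mu$, and may request for any sample the label
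$$\mathrm{MAP}(x)=\operatorname*{argmax}_i\,w_iN_i(x).$$
Ties go to the smallest index. Let $A_i=\{x:\mathrm{MAP}(x)=i\}$. Component $i$ is *$\alpha$-visible* if $\mu(A_i)\ge\alpha$, and *$\alpha$-hidden* otherwise.

Distances between distributions are in total variation. Running times count operations on real numbers. Singular value decompositions and linear programs are charged polynomial time.

A *statistical query* algorithm with parameter $n$ sees no samples. It submits functions $\phi(x,\mathrm{MAP}(x))\in[0,1]$ and receives their means $p$ up to error $\max\{1/n,\sqrt{p(1-p)/n}\}$. This is the oracle $\mathrm{VSTAT}(n)$ of [Feldman 17], which models $n$ samples.

### 2.2 Mixture of Gaussians

Throughout, $0\le h<k$ and $D=\max\{2,h+1\}$.

**Theorem 1.** *(Restated from Theorem 15, Section 3.2.) For all $k,h$ and $\alpha,\varepsilon\in(0,1)$ there are a constant $F=F(k,\alpha,\varepsilon)$ and an algorithm with the following property. For every $d$ and every mixture $\mu$ of $k$ Gaussians in $\mathbb R^d$ with at most $h$ $\alpha$-hidden components, it uses*
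$$F\,d^{D}\ln^{D+1}(2d)\tag{1}$$
*labeled samples and time $F\,d^{O(h+1)}$. With probability at least $0.9$ it returns a mixture of $k$ Gaussians within distance $\varepsilon$ of $\mu$.*

**Theorem 2.** *Suppose in addition that all weights are at least $\alpha$ and that the components have pairwise distance at least $\Delta>0$. Then there is an algorithm that, with probability at least $0.9$, returns estimates satisfying, after renumbering,*
$$\|\Sigma_i^{-1/2}(\hat u_i-u_i)\|\le\varepsilon,\quad \|\Sigma_i^{-1/2}\hat\Sigma_i\Sigma_i^{-1/2}-I\|_F\le\varepsilon,\quad|\hat w_i-w_i|\le\varepsilon w_i.\tag{2}$$
*It uses (1) labeled samples, $Fd^2/\varepsilon^2$ unlabeled samples and time $F\,(d^{h+1}/\varepsilon)^{O(1)}$, where now $F=F(k,\alpha,\Delta)$ does not depend on $\varepsilon$.*

The constants in the exponents are absolute. Thus, when nothing is hidden, the degree of the running time in $d$ does not depend on $k$. The hard instances of [Diakonikolas 17] have $h=0$ for an $\alpha$ depending only on $k$, so statistical query algorithms cannot achieve this without the oracle.

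**Table 1:** Learning mixtures of Gaussians.

| | Oracle | Assumption | Samples |
|---|---|---|---|
| [Mahalanabis 11] | MAP | spherical, separated | $\tilde O(d/(w_{\min}\varepsilon^2))$ |
| [Bakshi 22] | none | none | $d^{O(k)}\mathrm{poly}_k(1/\varepsilon)$ |
| [Chen 26] (improper) | none | weights at least $w_{\min}$ | $d^{\mathrm{poly}(1/w_{\min})\ln(1/\varepsilon)}$ |
| Theorem 1 | MAP | at most $h$ hidden | $F\cdot\tilde O(d^{\max\{2,h+1\}})$ |

Learning even one Gaussian takes $\Omega(d^2/\varepsilon^2)$ samples [Devroye 20]. The next theorem accounts for the rest of the exponent.

**Theorem 3.** *For each $h\ge1$ there are $\varepsilon_h>0$ and a family of mixtures of $h+1$ Gaussians, $h$ of which the oracle never names, such that the following holds for every fixed $\eta>0$. Any statistical query algorithm with parameter $n\le d^{\,h+1-\eta}$ that learns the family to distance $\varepsilon_h$ with probability $2/3$ makes $2^{d^{\Omega(1)}}$ queries. The weights and the pairwise distances between components are bounded below in terms of $h$ alone.*

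These results concern the dependence on $d$ and, in Theorem 2, on $\varepsilon$. The constant $F$, and the constants built into the algorithm, come partly from compactness arguments. For separated spherical mixtures, [Mahalanabis 11] has much better bounds. Remark 16 shows that $F$ in Theorem 2 cannot be polynomial.

## 3 Detailed Results

### 3.1 Notations and Auxiliary Lemmas

A *quadratic* is a polynomial of degree at most two. We write $\|f\|_N$ for the $L^2(N)$ norm. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. If $G=N(0,I)$, then
$$\|x^TRx-\operatorname{tr}R+b\cdot x+c\|_G^2=2\|R\|_F^2+\|b\|^2+c^2.\tag{3}$$
We call the symmetric matrix $R$ the *matrix* of this quadratic and $b$ its *linear part*.

Let $\mathrm{He}_s$ be the monic Hermite polynomial. Let $H_s(x)$ be the symmetric tensor with $\langle H_s(x),v^{\otimes s}\rangle=\mathrm{He}_s(v\cdot x)$ for unit $v$. Then $\|\langle H_s,T\rangle\|_G\le\sqrt{s!}\,\|T\|_F$ for every tensor $T$.

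**Fact 4.** *(Hypercontractivity [Janson 97] and anti-concentration [Carbery 01].) Let $N$ be a Gaussian and $f\neq0$ a polynomial of degree at most $t$. Then $\|f\|_{L^p(N)}\le(p-1)^{t/2}\|f\|_N$ for $p\ge2$, and $N(|f|\le\gamma\|f\|_N)\le Ct\gamma^{1/t}$ with $C$ absolute.*

**Fact 5.** *([Tropp 15], Theorem I.) Let $Y_j$ be independent centered $d_1\times d_2$ random matrices. Put $v=\max\{\|\sum\mathrm EY_jY_j^T\|,\|\sum\mathrm EY_j^TY_j\|\}$ and $C=4(1+2\lceil\ln(d_1+d_2)\rceil)$. Then*
$$\big(\mathrm E\|\textstyle\sum Y_j\|^2\big)^{1/2}\le\sqrt{Cv}+C\big(\mathrm E\max_j\|Y_j\|^2\big)^{1/2}.$$

**Fact 6.** *([Kalai 10].) A linear combination of $m$ univariate Gaussian densities changes sign at most $2(m-1)$ times.*

Fact 6 is stated there for distinct variances. The general case follows because sign changes survive small perturbations.

**Definition 7.** A Gaussian $N$ is *$\Lambda$-comparable* to a Gaussian $G$ if, in affine coordinates where $G=N(0,I)$, its parameters satisfy $\|u\|,\|\Sigma-I\|_F,\|\Sigma^{-1}\|\le\Lambda$.

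This relation is symmetric and transitive, up to a change of $\Lambda$ that does not depend on $d$.

**Lemma 8.** *The following hold with constants depending only on $\Lambda$ and $t$.*

*(a) If $N$ is $\Lambda$-comparable to $G$, then $\|\ln(N/G)\|_G=O(1)$, every set $E$ has $N(E)\le O(1)/\ln(1/G(E))$, and $\|f\|_N=O(\|f\|_G)$ for polynomials of degree at most $t$.*

*(b) If a probability density $Q$ satisfies $Q\le\Lambda N$, then the Gaussian with the mean and covariance of $Q$ is $O(1)$-comparable to $N$. Hence two Gaussians that dominate the same $Q$ in this way are $O(1)$-comparable.*

**Proof.** (a) The formula for the KL-divergence of Gaussians and the bound $\lambda-1-\ln\lambda\le(\lambda-1)^2/\lambda$ show that both divergences are $O(1)$. The quadratic $\ln(N/G)$ has matrix $(I-\Sigma^{-1})/2$, linear part $\Sigma^{-1}u$ and $G$-mean $-KL(G\|N)$, so (3) gives the first claim.

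The second claim follows from $N(E)\ln(1/G(E))\le KL(N\|G)+\ln2$. Together with Chebyshev's inequality, it shows that $|f|=O(\|f\|_G)$ on a set of $N$-mass $1/2$. Anti-concentration then gives the third claim.

(b) Take $N$ standard. Then $|\mathrm E_Qf|\le\sqrt\Lambda\|f\|_N$, which by (3) bounds $\|\mathrm E_Qx\|$ and $\|\mathrm E_Qxx^T-I\|_F$. Every one-dimensional marginal of $Q$ has density at most $\Lambda$, and hence variance $\Omega(\Lambda^{-2})$. ∎

The next lemma is the source of the degree $2h+2$. Let $g_s(m,\sigma)$ be the mean of $\mathrm{He}_s$ under $N(m,\sigma^2)$.

**Lemma 9.** *For all $h,L$ and $\gamma>0$ there is a $C$ such that, whenever $p_i\ge0$ and $|m_i|,\sigma_i,\sigma_i^{-1}\le L$ for $i=0,\dots,h$,*
$$\sum_ip_i\big(|m_i|+|\sigma_i^2-1|\big)\le\gamma\sum_ip_i+C\sum_{s=1}^{2h+2}\Big|\sum_ip_ig_s(m_i,\sigma_i)\Big|.$$

**Proof.** By homogeneity, assume $\sum p_i=1$. By compactness, it suffices to show that the left side vanishes when the last sum does.

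In that case $f=\sum p_iN(m_i,\sigma_i^2)-N(0,1)$ is orthogonal to all polynomials of degree at most $2h+2$. By Fact 6, one such nonzero polynomial has the sign of $f$ almost everywhere, unless $f=0$. So $f=0$. Distinct Gaussians are linearly independent, so every component of positive weight is $N(0,1)$. ∎

The last auxiliary lemma is needed only for Theorem 2.

**Lemma 10.** *For all $m$ and $\Delta>0$ there is $c(m,\Delta)>0$ with the following property in every dimension. If $N_1,\dots,N_n$, $n\le m$, are Gaussians at pairwise distance at least $\Delta$ and $f_1,\dots,f_n$ are quadratics, then*
$$\int\Big|\sum_jf_jN_j\Big|\ge c(m,\Delta)\max_j\|f_j\|_{N_j}.$$

**Proof.** Otherwise there is a sequence of examples, in varying dimensions, with $N_1$ standard, $\max_j\|f_j\|_{N_j}=\|f_1\|_{N_1}=1$, and the integral tending to $0$. Put $q_j=\ln(N_j/N_1)$. Under $N_1$ we have $\sum f_je^{q_j}\to0$ in probability, $\mathrm Ee^{q_j}=1$ and $\mathrm Ef_j^2e^{q_j}\le1$. Pass to a subsequence on which each $\|q_j\|_{N_1}$ is bounded or tends to infinity.

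If it tends to infinity, anti-concentration and Markov's inequality give $q_j\to-\infty$ in probability. Then $f_je^{q_j}=(f_je^{q_j/2})e^{q_j/2}\to0$ in probability, and we discard $j$.

For each remaining $j$, the function $q_j$ is bounded below on half the mass of $N_1$. By Lemma 8, $N_j$ is $O(1)$-comparable to $N_1$, and $\|f_j\|_{N_1}$ is bounded. For remaining $i\ne j$, the variance $\mathrm{Var}_{N_1}(q_i-q_j)$ stays away from $0$. Indeed, otherwise $\ln(N_i/N_j)$ would approach a constant in $L^2(N_j)$ along a subsequence, and hypercontractivity would give $\int|N_i-N_j|\to0$.

Draw $x,x'$ independently from $N_1$ and set $x_t=x\cos t+x'\sin t$. Each $x_t$ has law $N_1$. Thus $f_j(x_t)$ and $q_j(x_t)$ are trigonometric polynomials in $t$ of degree at most two, with coefficients bounded in $L^2$. Pass to a joint limit in distribution $(\bar f_j,\bar q_j)$. Almost surely $\sum\bar f_je^{\bar q_j}=0$ for all rational $t$, and hence for all $t$. Apply anti-concentration to $f_1(x)$ and to $(q_i-q_j)(x)-(q_i-q_j)(x')$. It shows that, almost surely, $\bar f_1\ne0$ and no difference $\bar q_i-\bar q_j$ is constant.

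A classical argument shows that this is impossible. In the variable $z=e^{\mathrm it}$, take a shortest linear relation among the $e^{\bar q_j}$ with rational coefficients, and divide it by one of its terms. This gives $1+\sum a_je^{p_j}=0$, where the $p_j$ are nonconstant Laurent polynomials. Its derivative is a shorter relation, so each $a_je^{p_j}$ is constant. But $e^{p_j}$ has an essential singularity at $0$ or $\infty$. ∎

### 3.2 Learning Algorithm and Analysis

Lowering $\alpha$ cannot increase the number of hidden components, so we assume $\alpha\le\varepsilon/k^2$.

The main subroutine receives a label $y$ and a threshold $\tau\le\alpha/k$. It uses three constants, chosen in this order:

- $\Lambda=\Lambda(k,\tau)\ge1$ is given by Lemma 11.
- $\delta$ is small in terms of $\Lambda$ and $\varepsilon$.
- $\zeta=\zeta(\tau)<\tau$ is small in terms of $k,\alpha,\varepsilon,\tau$.

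In Lemmas 11–14, $O(\cdot)$ may depend on $k,\alpha,\varepsilon,\tau$, but not on $\zeta$. The symbol $o(1)$ denotes a quantity that tends to $0$ with $\zeta$ when those four are fixed. Both are uniform in $d$, in the mixture, and in all subspaces and directions considered.

For a set $S$, put $M_s(S)=\int_{A_y\cap S}H_s\,d\mu$. Every step below uses fresh samples.

> **Subroutine 1: Estimate$(s,S,\theta)$**
>
> 1. Average $\mathbf 1[\mathrm{MAP}(x)=y,\ x\in S]\,H_s(x)$ over labeled samples.
> 2. View the average as a $d^{\lceil s/2\rceil}\times d^{\lfloor s/2\rfloor}$ matrix. Set its singular values below $2\theta/3$ to zero and return the resulting tensor.

> **Subroutine 2: Grow$(W)$**
>
> 1. Let $P$ be the projection onto the subspace $W$. Partition the ball of radius $\zeta^{-1}\sqrt{1+\dim W}$ in $W$, by a grid, into a finite family $\mathcal S$ of sets of diameter at most $\zeta$.
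> 2. For $S\in\mathcal S$ and $1\le s\le2h+2$, view Estimate$(s,\{Px\in S\},\zeta/|\mathcal S|)$ as a $d\times d^{s-1}$ matrix.
> 3. Return the span of $W$ and the left singular vectors of these matrices whose singular values exceed $\zeta/|\mathcal S|$.

> **Subroutine 3: Candidates$(y,\tau)$**
>
> 1. Let $G$ be the Gaussian with the empirical mean and covariance of samples labeled $y$. Change coordinates so that $G=N(0,I)$.
> 2. For $a<b$, find by linear programming a quadratic $r_{ab}=-r_{ba}$ that is positive on the samples labeled $a$ and negative on those labeled $b$. Normalize it so that $\|r_{ab}\|_G=1$.
> 3. Let $\tilde M=\,$Estimate$(4,\mathbb R^d,\tau\delta^2/2)$. Let $\mathcal R$ consist of the matrices of the $r_{ab}$ and the left singular vectors of $\tilde M$ with nonzero singular value. The latter are symmetric $d\times d$ matrices.
> 4. Let $V$ be spanned by the linear parts of the $r_{ab}$ and by the eigenvectors of members of $\mathcal R$ whose eigenvalues exceed $\zeta$ in absolute value.
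> 5. Put $W_1=\mathrm{Grow}(V)$ and $W_2=\mathrm{Grow}(W_1)$. Let $\mathcal U$ be spanned by $\mathcal R$ and the symmetric matrices supported on $W_2$.
> 6. Return, in the original coordinates, all Gaussians $N(u,I+X-uu^T)$ with positive definite covariance. Here $u$ ranges over a $\delta$-net of the ball of radius $\Lambda$ in $W_2$, and $X$ over a $\delta$-net of the Frobenius ball of radius $3\Lambda^2$ in $\mathcal U$.

> **Algorithm 4: Learning Algorithm for Arbitrary Gaussians**
>
> 1. Put $\tau_0=\alpha/k$ and $\tau_{j+1}=\zeta(\tau_j)$.
> 2. Collect the outputs of Candidates$(y,\tau_j)$ for $1\le y\le k$ and $0\le j\le k$. Abandon any call that exceeds the bounds of Lemma 11.
> 3. Form all mixtures of $k$ collected Gaussians whose weights are multiples of $1/\lceil k/\varepsilon\rceil$.
> 4. Return the winner of a Scheffé tournament among these mixtures.

Fix a visible $y$. Call component $l$ *active* if $\int_{A_y}w_lN_l\ge\tau$. By the definition of the oracle,
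$$\mu\,\mathbf 1_{A_y}\le k\,w_yN_y.\tag{4}$$
Thus $w_yN_y(A_y)\ge\alpha/k$, and $y$ itself is active. We first collect the statistical guarantees.

**Lemma 11.** *Let $y$ be visible. With (1) labeled samples, the following hold with probability at least $1-1/(200k^2)$.*

*(a) Every active component is $\Lambda$-comparable to $G$.*

*(b) The set $E=\bigcup_{a\ne b}\{x\in A_a:r_{ab}(x)\le0\}$ has $\mu(E)\le\zeta$.*

*(c) Each call to Estimate returns a matrix of rank $O(\theta^{-2})$ and norm $O(1)$ that is within $\theta$ of $M_s(S)$ in operator norm.*

*Consequently $|\mathcal R|=O(1)$, all the subspace dimensions and the length of the output are bounded independently of $d$, and the time is $F\,d^{O(h+1)}$.*

**Proof.** (a) By (4), $\mu(\cdot\mid A_y)\le N_y/\tau$, so Lemma 8(b) applies to it. In coordinates where $N_y$ is standard, this distribution has $\mathrm E\|x\|^4=O(d^2)$. Hence $O(d^2)$ samples estimate its first two moments to any constant Frobenius error, and $G$ is comparable to $N_y$. For active $l$, the density $N_l(\cdot\mid A_y)$ is at most $N_l/\tau$ and at most $N_y/\tau$. Apply Lemma 8(b) again. All these constants depend only on $k$ and $\tau$.

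(b) Almost surely $\ln(w_aN_a/w_bN_b)$ solves the linear program, or a constant does if that quadratic is zero. Signs of quadratics have VC-dimension $O(d^2)$. So the bound for consistent hypotheses [Blumer 89] gives (b) from $O(d^2\zeta^{-1}\ln(2/\zeta))$ samples.

(c) Let $Y$ be one of the averaged matrices. By (4) and Lemma 8(a), $\mathrm E\langle Y,T\rangle^2=O(\|T\|_F^2)$ for all $T$. Therefore $\|M_s(S)\|_F=O(1)$. Taking $T$ of rank one and summing over a basis on one side gives $\|\mathrm EYY^T\|,\|\mathrm EY^TY\|=O(d^D)$, since $s\le2D$.

The polynomial $\|H_s\|_F^2$ has degree $2s$ and $G$-norm $O(d^s)$. Hypercontractivity with $p=\ln n$ gives $\mathrm E\max_{j\le n}\|Y_j\|^2=O(d^s\ln^sn)$. By Fact 5, the average of $n$ samples has expected error
$$O\Big(\sqrt{d^D\ln(2d)/n}+d^D\ln(2d)\ln^D(n)/n\Big).$$
With $n$ of the form (1), the error is at most $\theta/3$ with any prescribed constant probability. Each retained singular value then corresponds to a singular value of $M_s(S)$ that is at least $\theta/3$, and there are $O(\theta^{-2})$ of those.

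In particular the returned tensors have Frobenius norm $O(1/\theta)$. This bounds the number of vectors added by Grow, and so the total number of calls, independently of $d$. ∎

In Lemmas 12–14 we assume that $y$ is visible, that the conclusions of Lemma 11 hold, and that
$$\text{every inactive component $l$ has }\int_{A_y}w_lN_l\le\zeta.\tag{5}$$
By (4), (5) and Cauchy–Schwarz, the inactive components contribute $o(1)\|f\|_G$ to $\int_{A_y}|f|\,d\mu$ for any polynomial $f$ of degree at most $2D$.

The next lemma extracts the information in the labels.

**Lemma 12.** *(a) Let $x$ and $x'=x+\xi z$ be random vectors whose laws are Gaussians $O(1)$-comparable to $G$. Suppose that $z\perp V$ is fixed, $\|z\|=O(1)$ and $\mathrm E\xi^2=O(1)$. Then $\mathrm{MAP}(x)=\mathrm{MAP}(x')$ with probability $1-o(1)$.*

*(b) Let $l$ be active and visible, and put $q_l=\ln(w_lN_l/w_yN_y)$. Then $\|\partial_zq_l\|_G=o(1)$ for every unit vector $z\perp V$.*

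**Proof.** (a) Let $R$ be the matrix of $r=r_{ab}$. Since $\|Rz\|=O(\zeta)$, the difference
$$r(x')-r(x)=2\xi\,Rz\cdot x+\xi^2z^TRz$$
has expected absolute value $O(\zeta)$. By anti-concentration, $|r(x)|\ge\sqrt\zeta$ with probability $1-o(1)$. So, with probability $1-o(1)$, no $r_{ab}$ changes sign.

Also $N_y(E)\le\zeta/\tau$. By Lemma 8(a), both points avoid $E$ with probability $1-o(1)$. Outside $E$, the signs of the $r_{ab}$ determine the label.

(b) Write $q=q_l$. Then $\|q\|_G=O(1)$, $q\le0$ on $A_y$, and $q\ge0$ on $A_l$. By visibility, $N_y(A_y)$ and $N_l(A_l)$ are at least $\alpha/k$. Choose $C=O(1)$ such that $\{|q|>C\}$ has mass at most $\alpha/(4k)$ under both Gaussians.

Fix $\rho\ge1$, and apply (a) with $\xi=\pm\rho$. Once $\zeta$ is small in terms of $\rho$, each $i\in\{y,l\}$ has a set $B_i\subseteq A_i$ of $N_i$-mass at least $\alpha/(2k)$ on which $|q(x)|\le C$ and $x\pm\rho z\in A_i$. Now
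$$q(x\pm\rho z)=q(x)\pm\rho\,\partial_zq(x)+\rho^2c,$$
where $c$ does not depend on $x$. Averaging the two signs at a point of $B_l$ gives $\rho^2c\ge-C$. Every point of $B_y$ therefore satisfies
$$\rho\,|\partial_zq(x)|\le C-\rho^2c\le2C.$$
Anti-concentration and Lemma 8(a) give $\|\partial_zq\|_G=O(1/\rho)$, with a constant independent of $\rho$. Since $\rho$ is arbitrary, the claim follows. ∎

Let $J$ consist of $y$ and the active hidden components, so that $|J|\le h+1$. Put
$$\Phi_y=w_y\mathbf 1_{A_y}\sum_{l\text{ active, visible}}e^{q_l},\qquad\Phi_i=w_i\mathbf 1_{A_y}\quad(i\in J\setminus\{y\}).$$
Apart from the inactive components, $\mu\mathbf 1_{A_y}$ equals $\sum_{i\in J}\Phi_iN_i$. Moreover $0\le\Phi_i\le k$ and $\int\Phi_iN_i\ge\tau$. By Lemma 12, the $\Phi_i$ hardly vary in directions orthogonal to $V$.

**Lemma 13.** *Let $W\in\{V,W_1\}$, let $P$ project onto $W$, and let $v$ be a unit vector orthogonal to $\mathrm{Grow}(W)$. Then for each $i\in J$,*
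$$|v\cdot u_i|+|v^T\Sigma_iv-1|+\|P\Sigma_iv\|=o(1).$$

**Proof.** For $x\sim N_i$, Gaussian regression gives
$$v\cdot x=m_i(Px)+\xi,$$
where $m_i$ is affine and $\xi\sim N(0,\sigma_i^2)$ is independent of $Px$. By Lemma 11(a), the quantities $|m_i(0)|$, $\|\nabla m_i\|$, $\sigma_i$ and $\sigma_i^{-1}$ are $O(1)$.

Put $z=\mathrm{Cov}(x,\xi)/\sigma_i^2$. Then $\|z\|=O(1)$, $Pz=0$, and $x-\xi z$ is independent of $\xi$. Let $\xi'$ be a copy of $\xi$ independent of $x$, and set $x'=x+(\xi'-\xi)z$. Then $x'$ has law $N_i$, is independent of $\xi$, and satisfies $Px'=Px$.

Since $z\perp V$, Lemma 12(a) shows that $x$ and $x'$ have the same label with probability $1-o(1)$. Lemma 12(b) shows that $q_l(x')-q_l(x)=o(1)$ in probability for active visible $l$; here we use $|\partial_z^2q_l|\le\|z\|\,\|\partial_zq_l\|_G$. As $\Phi_i$ is bounded,
$$\mathrm E(\Phi_i(x)-\Phi_i(x'))^2=o(1).$$
Replace $\Phi_i(x)$ by $\Phi_i(x')$ and integrate out $\xi$. For every function $\phi$ with $|\phi|\le1$ and every $s\le2h+2$, we obtain
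$$\mathrm E\big[\Phi_i(x)\phi(Px)\mathrm{He}_s(v\cdot x)\big]=\mathrm E\big[\Phi_i(x')\phi(Px')\,g_s(m_i(Px'),\sigma_i)\big]+o(1).\tag{6}$$

For $S\in\mathcal S$, let $m_{S,i}$ be the value of $m_i$ at a fixed point of $S$, and let $p_{S,i}=\int_{Px\in S}\Phi_iN_i$. On $S$ we have $m_i=m_{S,i}+O(\zeta)$. Let $\phi$ equal the sign of $\sum_ip_{S,i}g_s(m_{S,i},\sigma_i)$ on each $S$, and $0$ elsewhere. Summing (6) over $J$ gives
$$\sum_{S}\Big|\sum_{i\in J}p_{S,i}\,g_s(m_{S,i},\sigma_i)\Big|\le\sum_S\big|\langle M_s(\{Px\in S\}),v^{\otimes s}\rangle\big|+o(1)=o(1).\tag{7}$$
The last step holds because each term is at most $2\zeta/|\mathcal S|$, by Lemma 11(c) and the definition of Grow.

Call $S$ *good* if $|m_{S,i}|\le L$ for all $i\in J$. Under each $N_i$ we have $\mathrm E\|Px\|^2=O(1+\dim W)$, so $Px$ misses $\bigcup\mathcal S$ with probability $O(\zeta^2)$. By Chebyshev's inequality, we can choose $L=O(1)$ so that $\sum_{S\text{ good}}p_{S,i}\ge\tau/2$ for each $i$, and so that $\sigma_i,\sigma_i^{-1}\le L$.

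Apply Lemma 9 to each good $S$, add the results, and use (7). Since $\gamma$ is arbitrary,
$$\sum_{S\text{ good}}\ \sum_{i\in J}p_{S,i}\big(|m_{S,i}|+|\sigma_i^2-1|\big)=o(1).$$
Thus $\sigma_i^2=1+o(1)$, and $|m_i(Px)|=o(1)$ on a set of $N_i$-mass at least $\tau/(4k)$. Anti-concentration gives $\|m_i(Px)\|_{N_i}=o(1)$. The lemma follows from
$$v\cdot u_i=\mathrm E\,m_i,\qquad v^T\Sigma_iv=\sigma_i^2+\mathrm{Var}\,m_i,\qquad P\Sigma_iv=\mathrm{Cov}(Px,m_i).\quad∎$$

Lemma 13 controls covariances only in operator norm, while total variation requires the Frobenius norm. The fourth moments in Step 3 of Candidates supply the difference.

**Lemma 14.** *For each $i\in J$, the output of Candidates contains a Gaussian within distance $\varepsilon$ of $N_i$.*

**Proof.** Let $P$ project onto $W_2$, and put $X=\Sigma_i+u_iu_i^T-I$.

*Operator norm.* Lemma 13 with $W=V$ shows that $\Sigma_i-I$, compressed to $W_1^\perp$, has norm $o(1)$. With $W=W_1$, it shows that $\Sigma_iv$ has projection $o(1)$ onto $W_1$ for unit $v\perp W_2$. Hence $\|(I-P)u_i\|$ and $\|X(I-P)\|$ are $o(1)$.

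For symmetric $Y$, write $Y'=Y-PYP$, so that $\|Y'\|\le2\|Y(I-P)\|$. Then $\|R'\|\le2\zeta$ for $R\in\mathcal R$, and $\|X'\|\le\kappa$ for some $\kappa=o(1)$ with $\kappa\ge\sqrt\zeta$.

*The residual.* Choose $\beta\in\mathbb R^{\mathcal R}$ to minimize $\|B\|_F^2+\kappa^2\|\beta\|^2$, where $B=X'-\sum_R\beta_RR'$. Note that $X-B\in\mathcal U$. Comparison with $\beta=0$ gives $\|B\|_F=O(1)$ and $\|\beta\|=O(1/\kappa)$. The optimality conditions read $\langle B,R'\rangle=\kappa^2\beta_R$. Since $PBP=0$, we get
$$\|B\|=O(\kappa),\qquad\langle B,R\rangle=O(\kappa)\ \ (R\in\mathcal R),\qquad\langle B,X\rangle\ge\|B\|_F^2.\tag{8}$$
We will show that $\|B\|_F\le\delta$.

*Truncation does not affect the residual.* Put $f=x^TBx-\operatorname{tr}B$. For active $l$, let $e_l=\mathrm E_{N_l}f$. We claim that
$$\mathrm E_{N_l}\big[\mathbf 1_{A_y}(f^2-2\|B\|_F^2)\big]=N_l(A_y)\,e_l^2+o(1).\tag{9}$$
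Let $Z(x)=\Sigma_lB(x+u_l)$. Gaussian integration by parts gives
$$\mathrm E_{N_l}[(f-e_l)\phi]=\mathrm E_{N_l}[Z\cdot\nabla\phi].\tag{10}$$

Let $r$ be a quadratic with $\|r\|_G=O(1)$, matrix $R$ and linear part $b$. Then
$$Z\cdot\nabla r=(x+u_l)^TB\Sigma_l(2Rx+b).$$
Both $\|B\Sigma_lR\|_F$ and $\operatorname{tr}(B(\Sigma_l-I)R)$ are $O(\|B\|)$, and so are the lower-order coefficients. By (3), $Z\cdot\nabla r=2\langle B,R\rangle+O(\kappa)$ in $L^2(G)$, and hence in $L^4(N_l)$. In that norm, therefore,
$$Z\cdot\nabla r_{yb}=O(\kappa),\qquad Z\cdot\nabla f=2\|B\|_F^2+O(\kappa).$$

Let $\psi$ be a fixed smooth function rising from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. Put $\chi=\prod_{b\ne y}\psi(r_{yb}/\sqrt\kappa)$. Then $\chi=\mathbf 1_{A_y}$ outside a set of $N_l$-mass $o(1)$, and $Z\cdot\nabla\chi=O(\sqrt\kappa)$ in $L^4(N_l)$. Taking $\phi=\chi$ and $\phi=\chi(f-e_l)$ in (10) gives
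$$\mathrm E[\chi(f-e_l)]=o(1),\qquad\mathrm E[\chi(f-e_l)^2]=2\|B\|_F^2\,\mathrm E\chi+o(1).$$
These imply (9).

*The residual is small.* Multiply (9) by $w_l$ and sum over the active components. All the main terms are nonnegative, and $e_i=\langle B,X\rangle\ge\|B\|_F^2$. Therefore
$$\int_{A_y}(f^2-2\|B\|_F^2)\,d\mu\ge\tau\|B\|_F^4-o(1).$$
On the other hand,
$$f^2-2\|B\|_F^2=\langle H_4,B\otimes B\rangle+4(x^TB^2x-\operatorname{tr}B^2),$$
and the last term has $G$-norm $O(\kappa)$. So the same integral is at most
$$\langle\tilde M,B\otimes B\rangle+\tfrac12\tau\delta^2\|B\|_F^2+o(1).$$
The first term here is $O(\kappa)$ by (8), because the left singular vectors of $\tilde M$ belong to $\mathcal R$. Hence $\|B\|_F^2(\|B\|_F^2-\delta^2/2)\le o(1)$.

For small $\zeta$ we conclude that $\|B\|_F\le\delta$ and $\|(I-P)u_i\|\le\delta$. The nets then yield a mean within $2\delta$ of $u_i$ and a covariance within $6\Lambda\delta$ of $\Sigma_i$ in Frobenius norm. Since $\|\Sigma_i^{-1}\|\le\Lambda$, Pinsker's inequality bounds the distance by $\varepsilon$ when $\delta$ is small in terms of $\Lambda$ and $\varepsilon$. ∎

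We can now prove the main theorem.

**Theorem 15.** *If $\mu$ has at most $h$ $\alpha$-hidden components, Algorithm 4 uses (1) labeled samples and time $F\,d^{O(h+1)}$. With probability at least $0.98$ it returns a mixture within distance $C\varepsilon$ of $\mu$, where $C$ is absolute.*

**Proof.** With probability at least $0.99$, Lemma 11 holds for all calls with a visible label. For each such label $y$, the $k$ numbers $\int_{A_y}w_lN_l$ miss one of the $k+1$ intervals $(\tau_{j+1},\tau_j)$. The corresponding call satisfies (5).

Consider a component $i$ with $w_i\ge\varepsilon/k$. If $i$ is visible, it belongs to $J$ for $y=i$. If $i$ is hidden, some $y$ has $\int_{A_y}w_iN_i\ge\varepsilon/k^2\ge\alpha$. This $y$ is visible and $i$ is active for it, so again $i\in J$. In both cases, Lemma 14 supplies a candidate within $\varepsilon$ of $N_i$.

The other components have total weight at most $\varepsilon$. So one of the mixtures in Step 3 is within $3\varepsilon$ of $\mu$, and the number $K$ of these mixtures is bounded independently of $d$. Run the Scheffé tournament ([Devroye 01], Chapter 6), estimating the candidates' probabilities by simulation. It uses $O(\varepsilon^{-2}\ln(2K))$ samples and $\mathrm{poly}(K,k,d,1/\varepsilon)$ time. With probability at least $0.99$ it selects a mixture within $C\varepsilon$ of $\mu$. ∎

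Rescaling $\varepsilon$ gives Theorem 1. To recover parameters, we run Algorithm 4 once at constant accuracy and then stop asking for labels.

**Proof of Theorem 2.** Here $O(\cdot)$ depends on $k,\alpha,\Delta$.

*First phase.* Let $\gamma<\min\{\alpha,\Delta\}/4$ be a small constant, fixed below. Put $t_0=\gamma$ and $t_{j+1}=\gamma\min\{t_j,c(2k,t_j)\}/10$. Use Theorem 15 to find a mixture $g=\sum\hat w_i\hat N_i$ within distance $t_{2k^2}$ of $\mu$.

Some interval $(t_{j+1},t_j]$ with $j<2k^2$ contains none of the pairwise distances among the $2k$ Gaussians. Being within $t_{j+1}$ is then an equivalence relation on them. Replace each Gaussian in $\mu-g$ by a representative of its class. The result has $L^1$ norm at most $6t_{j+1}$, so by Lemma 10 every class has net weight at most $\gamma$ in absolute value.

The true components lie in $k$ different classes, and each has weight above $\gamma$. Each of these classes therefore contains exactly one fitted component. After renumbering, $\hat N_i$ is within $\gamma$ of $N_i$ and $|\hat w_i-w_i|\le\gamma$.

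Write $g_i=\hat w_i\hat N_i$ and $w_iN_i=g_ie^{f_i^*}$. Then $\mathrm E_{\hat N_i}|e^{f_i^*}-1|=O(\gamma)$, and anti-concentration gives $\|f_i^*\|_{\hat N_i}=O(\gamma)$.

*Second phase.* Give $k$-tuples of quadratics the inner product $\langle f,f'\rangle=\sum_i\int f_if_i'g_i$. Put
$$\mu_f=\sum_ig_ie^{f_i},\qquad\psi_f=\sum_if_ig_i/g.$$
For a signed measure $\nu$, define the tuple $\Psi(\nu)$ by $\langle\Psi(\nu),f\rangle=\int\psi_f\,d\nu$. Jensen's inequality gives $|\psi_f|^pg\le\sum|f_i|^pg_i$ for $p\ge1$. Hence, for arbitrary functions $\phi_i$,
$$\big\|\Psi\big(\textstyle\sum\phi_ig_i\big)\big\|^2\le\sum\int\phi_i^2g_i.\tag{11}$$

The operator $\mathcal If=\Psi(\sum f_ig_i)$ is symmetric and has norm at most $1$. By Lemma 10,
$$\langle\mathcal If,f\rangle=\int\psi_f^2\,g\ge\Big(\int\Big|\sum f_ig_i\Big|\Big)^2\ge\lambda\|f\|^2,\qquad\lambda=\frac{\alpha\,c(k,\Delta/2)^2}{2k}.$$
Consider the map $T(f)=f+\Psi(\mu)-\Psi(\mu_f)$. We have
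$$T(f)-f^*=(1-\mathcal I)(f-f^*)-\Psi\Big(\sum_i(e^{f_i}-e^{f_i^*}-f_i+f_i^*)\,g_i\Big).$$
Use $|e^a-e^b-a+b|\le|a-b|(e^{|a|+|b|}-1)$, together with (11), Hölder's inequality and hypercontractivity. For small $\rho$, the last term has norm $O(\rho)\|f-f^*\|$ whenever $\|f\|,\|f^*\|\le2\rho$.

Choose $\rho$ so that this factor is at most $\lambda/2$, and then $\gamma$ so that $\|f^*\|\le\rho$. On the ball $\|f-f^*\|\le\rho$, which contains $0$, we get
$$\|T(f)-f^*\|\le(1-\lambda/2)\|f-f^*\|.$$

For $f$ in this ball and any unit tuple $e$,
$$\int\psi_e^2\,d\mu_f\le\Big(\int\psi_e^4\,g\Big)^{1/2}\Big(\sum_i\int e^{2f_i}g_i\Big)^{1/2}=O(1).$$
The space of tuples has dimension $O(d^2)$, and $\mu=\mu_{f^*}$. So $O(d^2/\xi^2)$ unlabeled samples estimate $\Psi(\mu)$ to within $\xi$ with probability $0.99$. We reuse this estimate at every step. For small $\rho$, each $\mu_f$ is an explicit positive combination of Gaussians, so $\Psi(\mu_f)$ can be estimated to within $\xi$ by simulation.

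For $\xi\le\lambda\rho/4$, the iteration started at $0$ stays in the ball. After $O(\ln(1/\xi))$ steps it reaches $\|f-f^*\|=O(\xi)$. Output the weights and parameters of the $g_ie^{f_i}$.

The quadratic $f_i-f_i^*$ is the log-ratio of the $i$th output to $w_iN_i$, and its $N_i$-norm is $O(\xi)$ by Lemma 8. Formula (3) bounds the errors in the mean and covariance by $O(\xi)$. The ratio of the weights is $\mathrm E_{N_i}e^{f_i-f_i^*}=1+O(\xi)$. Taking $\xi$ to be a small multiple of $\varepsilon$ gives (2). ∎

### 3.3 Lower Bounds

**Proof of Theorem 3.** We first construct a mixture of $h+1$ univariate Gaussians that matches $2h+1$ moments of $N(0,1)$ and has one component dominating everywhere.

Let $\mathrm E_t$ denote expectation under $N(0,t)$. For $s>0$, let $\rho_n$ be the maximum of $\mathrm E_{1+s}Q^2/\mathrm E_1Q^2$ over nonzero polynomials $Q$ of degree at most $n$. When $\mathrm E_1Q^2=1$,
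$$\mathrm E_{1+s}Q^2=1+\tfrac s2\,\mathrm E_1[(x^2-1)Q^2]+O(s^2).$$
Let $z_m$ be the largest zero of $\mathrm{He}_m$. Gaussian quadrature with $n+2$ nodes gives $\mathrm E_1[x^2Q^2]\le z_{n+2}^2$, with equality exactly when $Q$ vanishes at the $n$ inner nodes. Thus
$$\rho_n=1+\tfrac s2(z_{n+2}^2-1)+O(s^2).$$
Since $z_m$ increases strictly, $\rho_h>\rho_{h-1}$ for small $s$.

The functional $\mathcal L=\mathrm E_1-\rho_h^{-1}\mathrm E_{1+s}$ is therefore nonnegative on squares of polynomials of degree at most $h$. It is positive on squares of nonzero polynomials of lower degree, and it vanishes on $Q_h^2$ for some $Q_h$ of degree $h$. By Cauchy–Schwarz, $\mathcal L(Q_hQ)=0$ whenever $\deg Q\le h$.

So $Q_h$ is the $h$th orthogonal polynomial of $\mathcal L$, and it has distinct real zeros $a_1,\dots,a_h$. Division by $Q_h$ shows that $\mathcal L(f)=\sum p_if(a_i)$ for $\deg f\le2h$. Each $p_i$ is positive, being the value of $\mathcal L$ on the square of a Lagrange polynomial. Since $\mathcal L$ is even, the nodes and weights are symmetric, and the formula also holds in degree $2h+1$.

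It follows that $\rho_h^{-1}N(0,1+s)+\sum p_i\delta_{a_i}$ matches $2h+1$ moments of $N(0,1)$. Adding an independent standard normal and dividing by $\sqrt2$ preserves this property. The resulting law is
$$\nu=\rho_h^{-1}N(0,1+s/2)+\sum_{i=1}^hp_i\,N(a_i/\sqrt2,\,1/2).$$
As $s\to0$, we have $\sum p_i=1-\rho_h^{-1}\to0$, and the $a_i$ converge to the inner zeros of $\mathrm{He}_{h+2}$. The last $h$ components have variance $1/2$. So we can fix $s<1$ for which the first term of $\nu$ exceeds each of the others everywhere.

For a unit vector $v$, let $\mu_v$ equal $\nu$ along $v$ and be standard normal on $v^\perp$. The oracle of $\mu_v$ is constant. Let $G=N(0,I)$, $f_v=\mu_v/G-1$ and $c_j=\mathrm E_\nu\mathrm{He}_j$. Since $\nu$ has finite $\chi^2$-divergence from $N(0,1)$,
$$|\mathrm E_Gf_vf_{v'}|=\Big|\sum_{j\ge2h+2}\frac{c_j^2}{j!}(v\cdot v')^j\Big|\le C\,|v\cdot v'|^{2h+2}.$$

Because $\nu\ne N(0,1)$, some $c_j$ with $j\ge1$ is nonzero. The statistic $\mathrm{He}_j(v\cdot x)$ has means $c_j$ and $c_j(v\cdot v')^j$ under $\mu_v$ and $\mu_{v'}$, and bounded variance under both. So for some $\varepsilon_h>0$, these mixtures are more than $2\varepsilon_h$ apart whenever $|v\cdot v'|\le1/2$.

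A random choice gives $2^{d^{\Omega(1)}}$ unit vectors with pairwise $|v\cdot v'|^{2h+2}\le\gamma:=d^{-(h+1)+\eta/2}$; we may assume $\eta<1$. Answer each query by its mean $p$ under $G$ whenever this is legal. If the answer is illegal for $\mu_v$, then the true mean differs from $p$ by at least $\sqrt{p(1-p)/(2n)}$. If this happens for $b$ of the vectors, Cauchy–Schwarz gives
$$\frac{b^2}{2n}\le\Big\|\sum\pm f_v\Big\|_G^2\le C(b+b^2\gamma).$$
Since $n\gamma\to0$, we get $b=O(n)$. Thus each query rules out $O(n)$ vectors, and the final output is correct for at most one. Success with probability $2/3$ on a random $v$ therefore needs $2^{d^{\Omega(1)}}$ queries. ∎

**Remark 16.** The factor $F$ in Theorem 2 can be as large as $k^{\Omega(k)}$ for every algorithm, even with $d=2$, $h=0$, $\alpha=1/k$ and $\Delta=\Omega(1/k)$.

Take $k=2m$ equally weighted Gaussians with identity covariance, centered on the unit circle at angles $\pm\varphi+2\pi j/m$. For every $\varphi\in(0,\pi/m)$, the sets $A_i$ are the same $k$ sectors. The means for $\varphi=\pi/(2m)$ and for $\varphi=\pi/(4m)$ differ by $\Omega(1/k)$. Yet the two sets of means have the same moments of degree below $m$, so the Hermite expansion bounds the $L^1$ distance between the mixtures by $\sqrt{8/m!}$.

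## 4 Conclusion

With a maximum-a-posteriori oracle, the exponent of the dimension in learning a Gaussian mixture is governed by the number $h$ of components that the oracle rarely names. For fixed $k,\alpha,\varepsilon$, about $d^{\max\{2,h+1\}}$ labeled samples suffice, and efficient statistical query algorithms cannot lower this exponent.

Three questions remain. The first is to find good explicit bounds on $F$. The second is whether most of the samples in (1) can be left unlabeled when $h$ is large. The third is to tolerate an oracle that makes mistakes, since our linear programs rely on exact labels.
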